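# ON THE PRICE OF RELAXATION IN BILEVEL FEATURE MAP SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weight-sharing methods for architecture search relax a finite set of configurations to a simplex and optimize over it on validation data. For $k$ feature maps, $m$ samples, and bounded losses, the unrelaxed bilevel problem has excess risk $\mathcal O(\sqrt{\log k/m})$. We show that exact solutions of the relaxed problem lose this rate, even with bounded features, an optimal weight of bounded norm, and $\ell_2$-regularized training. For the mixture relaxation with $m^{3/4}\le k\le e^{cm}$, the worst-case excess risk at the best regularization coefficient is $\Theta((\log k/m)^{1/3})$ for the hinge loss and $\Theta((\log k/m)^{2/5})$ for the logistic loss. For the stochastic relaxation with the hinge loss and $m^{1/3}\le k\le e^{cm}$, it is $m^{-1/3}$ up to a factor of $(\log k)^{1/3}$. In each lower bound one instance defeats all coefficients at once, and the search selects a bad architecture, so rounding and retraining do not help. Under the same assumptions, single-level training attains the square-root rate, as does the bilevel problem with a norm penalty added to its validation objective.

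## 1 INTRODUCTION

Gradient-based architecture search combines two ideas. The discrete search space is relaxed so that one set of shared weights serves all architectures (Pham et al., 2018; Liu et al., 2019). The architecture parameters are then fit on validation data while the weights are fit on training data.

In *On Weight-Sharing and Bilevel Optimization in Architecture Search*, Khodak et al. (2019) analyze both ideas. Their case for the bilevel objective is that training leaves few hypotheses to choose from, as measured by a quantity they call the *version entropy*. For $k$ feature maps and a strongly convex inner problem this quantity is at most $\log k$, which gives excess risk $\mathcal O(\sqrt{\log k/m})$ for bounded losses. However, their optimization results concern the relaxed space, while this guarantee concerns the discrete one. We study the two questions that this leaves.

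*1. Can the guarantee be extended to the relaxed problem?* It cannot. With $k\ge m^{3/4}$ bounded feature maps into $\mathbb R^2$, we construct instances on which one map is Bayes-optimal and the mixture relaxation rejects it for every regularization coefficient $\lambda>0$. The resulting excess risk is $\Omega((\log k/m)^{1/3})$ for the hinge loss. It is $\Omega((\log k/m)^{2/5})$ for a broad class of convex losses that includes the logistic and square losses. For the stochastic relaxation with the hinge loss, $m^{1/3}$ maps already force excess risk $\Omega(m^{-1/3})$.

*2. What is the true rate, and is the bilevel objective responsible for it?* For Lipschitz losses of smoothness order $p\in[1,2]$, bounded features, and an optimum of bounded norm, we bound the excess risk by
$$\mathcal O\left(\lambda+\left(\frac{\log k}{\lambda m}\right)^{\frac p{p+1}}\right).$$
For the mixture relaxation this matches our lower bounds up to constants, with $p=1$ for the hinge loss and $p=2$ for the logistic loss. Single-level regularized ERM over the same relaxed space has the square-root rate. Thus, with both methods optimally tuned, the bilevel formulation is polynomially worse in the worst case.

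**Related Work:** The closest guarantees for continuous search spaces are those of Feng and Simon (2019) and Oymak et al. (2021). Their error terms grow polynomially in the number of hyperparameters; the latter is $\tilde{\mathcal O}(\sqrt{k/m})$ on a simplex. Our upper bound is logarithmic in $k$, and our lower bounds identify its exponent. Other work gives lower bounds on pseudo-dimension (Le et al., 2026; Nguyen and Nguyen, 2026) or on uniform stability (Wang et al., 2024), neither of which implies that a given selection rule returns a bad architecture.

The closest lower bound on risk is due to Lawrence et al. (2026). They show that validation over a grid of learning rates can fail when the grid contains a very large one, and they repair it with norm-dependent confidence widths. Their example exploits unbounded losses and a badly tuned candidate. Ours persist under optimal tuning, on instances where discrete validation succeeds. Bai et al. (2021) find a constant-factor disadvantage of sample splitting in a realizable meta-learning model. We know of no earlier polynomial separation in favor of single-level architecture search, although it has empirical support (Bi et al., 2020).

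Several of our ingredients are classical. Overfitting by combining features that happen to correlate with the labels goes back to Freedman (1983) and underlies the attack of Blum and Hardt (2015). The cost of passing to a convex hull is familiar from aggregation (Tsybakov, 2003; Lecué and Mendelson, 2009). For a hull of bounded predictors that cost is at most of order $\sqrt{\log k/m}$; our point is that the inner problem amplifies it. The single-level guarantee is a routine variant of bounds for learning kernels (Cortes et al., 2010), and our penalized outer objective is in the spirit of Lawrence et al. (2026).

## 2 THE RELAXED WEIGHT-SHARING PROBLEM

An *instance* consists of a distribution $\mathcal D$ on $X\times\{\pm1\}$ and $k\ge3$ feature maps $\phi_i:X\to\mathbb R^n$ with $\|\phi_i(x)\|\le1$. All norms are Euclidean. We draw independent i.i.d. samples $T$ and $V$ with $|T|\ge|V|=m$, and write
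$$\rho=\sqrt{\log k/m}.$$
Fix a convex loss $\psi:\mathbb R\to[0,\infty)$. For $S\in\{T,V,\mathcal D\}$, let $\mathbb E_S$ denote the average over $S$. We consider two relaxations to the simplex $\Delta_k$.

**Mixture Relaxation:** As in DARTS (Liu et al., 2019), the features are averaged:
$$\ell_S(w,\theta)=\mathbb E_S\,\psi\Big(y\Big\langle w,\sum_i\theta_i\phi_i(x)\Big\rangle\Big).$$

**Stochastic Relaxation:** A map is drawn from $\theta$, as in the feature map experiments of Khodak et al. (2019), and we average over the draw:
$$\ell_S(w,\theta)=\sum_i\theta_i\,\mathbb E_S\,\psi(y\langle w,\phi_i(x)\rangle).$$

In either case the relaxed bilevel problem is
$$\hat\theta\in\arg\min_{\theta\in\Delta_k}\ \ell_V(w_\theta,\theta)\qquad\text{s.t.}\qquad w_\theta=\arg\min_{w\in\mathbb R^n}\ \ell_T(w,\theta)+\lambda\|w\|^2.\tag{1}$$
Restricting $\theta$ to the vertices gives the discrete problem.

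Let $\ell^*=\inf_{w,\theta}\ell_{\mathcal D}(w,\theta)$. An instance is *$R$-regular* if $\ell^*$ is attained at some $(w^*,\theta^*)$ with $\theta^*$ a vertex and $\|w^*\|\le R$. The *excess risk* of $(w,\theta)$ is $\ell_{\mathcal D}(w,\theta)-\ell^*$. Since shared weights are usually discarded after the search, our lower bounds concern the smaller quantity
$$\operatorname{gap}(\theta)=\inf_w\ell_{\mathcal D}(w,\theta)-\ell^*,$$
which is what remains after retraining on unlimited data.

**Definition 2.1.** *Let $p\in[1,2]$. The loss $\psi$ is*

1. ***admissible** if it is twice continuously differentiable near $0$, $\kappa:=-\psi'(0)>0$, and $\psi(z)=\mathcal O(1+z^2)$;*
2. ***$p$-sharp** if for some $\eta\in(\frac12,1]$ and $u^*,c_0>0$, the conditional risk $g(u)=\eta\psi(u)+(1-\eta)\psi(-u)$ satisfies $g(u)-g(u^*)\ge c_0|u-u^*|^p$ near $u^*$;*
3. ***$p$-smooth** if it is Lipschitz and, for some $H$, we have $\psi((1+s)z)\le\psi(z)+sz\psi'(z)+Hs^p$ for all $z\in\mathbb R$, all $s\in[0,1]$, and every subgradient $\psi'(z)$.*

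We say that $\psi$ has *order $p$* if it has all three properties. The hinge loss has order 1, the logistic loss has order 2, and all intermediate orders occur. Moreover, every admissible loss is 2-sharp. These facts are proved in Appendix A.1. Throughout, $c$ and $C$ denote positive constants that depend only on $\psi$.

## 3 LOWER BOUNDS FOR THE BILEVEL FORMULATION

The coefficient $\lambda$ has two roles in (1). It controls the bias of each trained model. It also limits how far training can scale up a weak feature, and hence how much validation noise $\theta$ can fit. Our constructions make these roles conflict.

**Theorem 3.1.** *Consider the mixture relaxation with an admissible $p$-sharp loss. If $\rho\le\varepsilon\le c$ and $\varepsilon/\rho^2\le k^{9/10}$, there is an instance with $k$ maps into $\mathbb R^2$ such that:*

1. *$\phi_1$ attains the Bayes risk with a weight of norm at most $3u^*$, while $\operatorname{gap}(\theta)\ge c\varepsilon$ whenever $\theta_1\le\frac12$.*
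2. *With probability at least $0.9$, simultaneously for all*
$$\lambda\in\left(0,\ c\rho^2/\varepsilon^{1+1/p}\right]\cup[C\varepsilon,\infty),$$
*every solution of (1) satisfies $\hat\theta_1\le\frac{\rho}{10\varepsilon}\max_{i>1}\hat\theta_i$.*

*Proof Summary.* If $\lambda\ge C\varepsilon$, the weight on a rare part of the data is underfit, and validation prefers a map with larger but mismatched features there. If $\lambda$ is small, we use decoy maps that pair a signal of size $1/B$ with independent noise. Training raises the shared weight to about $B$ in order to fit the signal. This also multiplies the noise by $B$, so a well-chosen mixture of decoys gains order $B\rho$ on $V$. The noise largely cancels on $T$, so training does not suppress it. We take $B$ of order $\varepsilon/\rho$. The full proof is in Appendix A.2. $\square$

On this event the mixture $\hat\theta$ has gap at least $c\varepsilon$. So does the architecture with the largest weight, and so does an architecture sampled from $\hat\theta$, except with probability $\rho/(10\varepsilon)$.

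**Corollary 3.1.** *For an admissible $p$-sharp loss, if $k\ge m^{3/4}$ and $\rho$ is small enough, then Theorem 3.1 applies with $\varepsilon=c\rho^{2p/(2p+1)}$, and its conclusion holds for all $\lambda>0$ at once.*

*Proof.* For a small enough constant in $\varepsilon$, the two intervals overlap. For small $\rho$ we have $\rho\le\varepsilon\le c$, and $\varepsilon/\rho^2\le\rho^{-4/3}\le m^{2/3}\le k^{8/9}$. $\square$

In particular, tuning $\lambda$ on $V$, on fresh data, or with knowledge of $\mathcal D$ does not help. Neither does enlarging $T$.

**The Stochastic Relaxation:** If each architecture were trained separately, the stochastic outer objective would be linear in $\theta$ and minimized at a vertex. Any loss from this relaxation is therefore due to weight-sharing itself.

**Theorem 3.2.** *Consider the stochastic relaxation with the hinge loss. Let $m^{-1/2}\le\varepsilon\le c/\sqrt{\log(2m)}$, $d=\lceil200^2\varepsilon^2m\rceil$, and $k\ge2d+2$. There is an instance with $k$ maps such that:*

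1. *$\phi_1$ attains the Bayes risk with a weight of norm at most $3$, while $\operatorname{gap}(\theta)\ge c\varepsilon$ whenever $\theta_1=0$.*
2. *With probability at least $0.9$, simultaneously for all $\lambda\in(0,\frac1{8d}]\cup[3\varepsilon,\infty)$, every solution of (1) has $\hat\theta_1=0$.*

*For large $m$, $k\ge m^{1/3}$, and $\varepsilon=m^{-1/3}/1000$, the hypotheses hold and the two intervals cover all $\lambda>0$.*

*Proof Summary.* Each decoy trains one coordinate of the shared weight but predicts with all of them. By choosing the support of $\theta$, the outer problem can write any vector of $d$ signs into $w_\theta$. The full proof is in Appendix A.3. $\square$

This shows where the version entropy argument breaks. For $\lambda\le\frac1{8d}$, the $2d+2$ architectures generate $2^d$ well-separated models, even though every inner minimizer is unique.

## 4 MATCHING GUARANTEES AND THE SINGLE-LEVEL ALTERNATIVE

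The bound $\|w_\theta\|^2\le\psi(0)/\lambda$ and uniform convergence give excess risk $\mathcal O(\lambda R^2+\rho/\sqrt\lambda)$ for $\lambda\ge\rho^2$. This is the case $p=1$ below. Smoother losses require a better bound on the norm.

**Theorem 4.1.** *For either relaxation, a $p$-smooth loss, an $R$-regular instance, and $\lambda\ge\rho^2$, solutions of (1) satisfy*
$$\mathbb E\,\ell_{\mathcal D}(w_{\hat\theta},\hat\theta)-\ell^*\le C\left(\lambda R^2+(\rho^2/\lambda)^{\frac p{p+1}}\right).$$

*Proof Summary.* At a regularized minimizer $w$, scaling $w$ up decreases the training loss at rate $2\lambda\|w\|^2$. Smoothness ensures that the decrease continues for some distance. The population risk cannot fall below $\ell^*$, so a trained model with small excess risk must have a small norm. The full proof is in Appendix B. $\square$

**Corollary 4.1.** *Let $\psi$ have order $p$ and let $\rho$ be small enough. Let $\mathcal E(\lambda)$ be the supremum over $3u^*$-regular instances of the expected excess risk of (1) under the mixture relaxation. If $k\ge m^{3/4}$, then*
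$$\inf_{\lambda>0}\mathcal E(\lambda)=\Theta\left(\left(\frac{\log k}m\right)^{\frac p{2p+1}}\right).$$
*If $k\ge m^{10/9}$, then $\mathcal E(\lambda)=\Theta\big(\lambda+(\rho^2/\lambda)^{p/(p+1)}\big)$ for every $\lambda\in[\rho^2,1]$.*

*Proof.* The upper bounds follow from Theorem 4.1, whose two terms balance at $\lambda^*=\rho^{2p/(2p+1)}$. The first lower bound is Corollary 3.1. For the second, apply Theorem 3.1 with $\varepsilon=c\lambda$ if $\lambda\ge\lambda^*$, and with $\varepsilon=c(\rho^2/\lambda)^{p/(p+1)}$ otherwise. In both cases $\varepsilon\ge c\lambda^*\ge\rho$ and $\varepsilon/\rho^2\le m\le k^{9/10}$. $\square$

For example, take $k=m^2$ and the coefficient $\lambda\asymp m^{-1/2}$ that suits the discrete problem. Up to logarithms, the rate is then $m^{-1/4}$ for the hinge loss and $m^{-1/3}$ for the logistic loss. The best coefficient for the search is polynomially larger. This agrees qualitatively with the finding of Zela et al. (2020) that stronger inner regularization improves DARTS. For the stochastic relaxation with the hinge loss, $k\ge m^{1/3}$, and small $\rho$, Theorems 3.2 and 4.1 place the optimally tuned rate between $cm^{-1/3}$ and $C(\log k/m)^{1/3}$.

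**Recovering the Square-Root Rate:** The slow rates come from the objective (1) and can be avoided on the same search space.

**Theorem 4.2.** *For either relaxation, a convex Lipschitz loss, and an $R$-regular instance, each of the following has expected excess risk at most $C(\lambda R^2+\rho^2/\lambda)$, which is $\mathcal O(R\rho)$ at $\lambda=\rho/R$:*

1. *a minimizer of the single-level objective $\ell_T(w,\theta)+\lambda\|w\|^2$ over $(w,\theta)$;*
2. *the pair $(w_\theta,\theta)$, where $\theta$ minimizes $\ell_V(w_\theta,\theta)+\lambda\|w_\theta\|^2$.*

The proof is in Appendix B. We also check there that, for Lipschitz losses, the discrete bilevel problem attains excess risk $\mathcal O(\rho)$ on both of our hard instances.

**Scope:** Khodak et al. (2019) argue that validation protects against suboptimal configurations of arbitrary complexity. Theorem 4.2 does not contradict this, since it assumes that all maps are bounded. Our lower bounds are worst-case, with an instance for each $m$. They concern exact solutions of (1), and not the iterates of first-order methods. We leave open the stochastic relaxation with smooth losses, and a matching upper bound for the square loss, which is not Lipschitz.

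## A LOWER BOUNDS

### A.1 PRELIMINARIES

The hinge loss $(1-z)_+$ is 1-sharp with $\eta=\frac34$ and $u^*=1$. Its remainder in the definition of smoothness is at most $s$.

The logistic loss is 2-sharp with $\eta=e/(1+e)$ and $u^*=1$. Since $\psi''$ decreases in $|z|$, its remainder is at most $s^2z^2\psi''(z)/2=\mathcal O(s^2)$.

For $1<p<2$, take $\psi(z)=\int_0^{|z-1|}\min\{1,2t\}^{p-1}dt$. It is $p$-sharp with $\eta=u^*=1$. It is $p$-smooth because $\psi'$ is $(p-1)$-Hölder and constant on each side of $[\frac12,\frac32]$. All three losses are admissible.

For any admissible loss, convexity and quadratic growth give
$$\psi(0)-\kappa z\le\psi(z)\le\psi(0)-\kappa z+Cz^2,\qquad|\psi'(z)|\le C(1+|z|).\tag{2}$$

**Lemma A.1.** *Every admissible loss is 2-sharp.*

*Proof.* Let $o(u)=\psi(u)-\psi(-u)$, so that the conditional risk is $g_\eta(u)=\psi(-u)+\eta\,o(u)$. The function $G(\eta)=\inf_ug_\eta(u)$ is concave, so it has a second-order expansion at almost every point. Fix such an $\eta\in(\frac12,1)$. By (2), $g_\eta$ is coercive. Since $g_\eta'(0)<0$, it has a minimizer $u^*>0$.

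For some $M>0$, all small $|t|$, and all $u$,
$$g_\eta(u)+t\,o(u)\ge G(\eta+t)\ge G(\eta)+tG'(\eta)-Mt^2.$$
Taking $u=u^*$ shows that $G'(\eta)=o(u^*)$. For $u$ near $u^*$, taking $t=(o(u^*)-o(u))/(2M)$ gives
$$E:=g_\eta(u)-g_\eta(u^*)\ge(o(u)-o(u^*))^2/(4M).$$
Finally, $u\mapsto\psi(-u)$ has slope at least $\kappa$ for $u>0$. Hence
$$\kappa|u-u^*|\le|\psi(-u)-\psi(-u^*)|\le E+\sqrt{4ME},$$
which gives $E\ge c|u-u^*|^2$ near $u^*$. $\square$

If $U$ is a sum of $l$ independent uniform signs, then $\mathbb EU^4\le3l^2$, and the Paley–Zygmund inequality gives
$$\Pr(|U|\ge\sqrt l/2)\ge\tfrac3{16},\qquad\Pr(U\ge\sqrt l/2)>\tfrac1{11}.\tag{3}$$

### A.2 PROOF OF THEOREM 3.1

Replacing $\psi(z)$ by $\psi(u^*z)$ only rescales $w$ and $\lambda$, so assume $u^*=1$. By convexity $g$ is coercive, and after decreasing $c_0$ we have
$$g(z)-g(1)\ge c_0|z-1|^p\ge c_0|z-1|^2\qquad\text{for }z\in[0,2].\tag{4}$$

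We use a large constant $a\ge2$. In this subsection $c$ and $C$ do not depend on $a$. We first choose $a$ large in terms of $\psi$, and then require $\varepsilon$ to be small in terms of $\psi$ and $a$. The hypotheses imply
$$m^{-1/2}\le\varepsilon,\qquad k\ge1/\varepsilon,\qquad\log k\le\varepsilon^2m.$$
Set $\gamma=a\varepsilon$ and $B=\gamma/\rho\ge2$.

**Setting A.1.** *An input consists of a type and independent uniform signs $\xi_4,\dots,\xi_k$. Types $F,F'$ each have probability $\varepsilon$. Types $A,A',N$ each have probability $\pi=(1-2\varepsilon)/3\ge\frac14$. The label is independent of the signs. It is uniform on type $N$ and equals $+1$ with probability $\eta$ on the other types. With $e_1,e_2$ the standard basis of $\mathbb R^2$, the maps are:*

| | $A$ | $A'$ | $N$ | $F$ | $F'$ |
|---|---|---|---|---|---|
| $\phi_1$ | $e_1$ | $e_1$ | $0$ | $e_2/2$ | $e_2/2$ |
| $\phi_2$ | $e_1$ | $e_1$ | $0$ | $e_2$ | $e_2/2$ |
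| $\phi_3$ | $2e_1/B$ | $0$ | $0$ | $e_2$ | $e_2/2$ |
| $\phi_j,\ j\ge4$ | $0$ | $2e_1/B$ | $\xi_je_1$ | $e_2$ | $e_2/2$ |

With $w^*=(1,2)$, the map $\phi_1$ predicts $0$ on $N$ and $1$ elsewhere, which is Bayes-optimal. For $w=(u,v)$, the predictions on $F$ and $F'$ are $(2-\theta_1)v/2$ and $v/2$. If $\theta_1\le\frac12$, they cannot both lie in $(\frac45,\frac65)$. By (4) and convexity, $\operatorname{gap}(\theta)\ge c_0\varepsilon/25$. This proves part 1.

For $S\in\{T,V\}$ and a type $\tau$, let $\alpha^\pm_{S,\tau}$ be the fraction of $S$ with type $\tau$ and label $\pm1$. Let $S_N$ be the points of $S$ of type $N$, and define
$$g_{S,\tau}(z)=\alpha^+_{S,\tau}\psi(z)+\alpha^-_{S,\tau}\psi(-z),\qquad Z_j=\frac1m\sum_{V_N}y\xi_j.$$

**Lemma A.2.** *With probability at least $0.9$ the following hold.*

1. *For $S\in\{T,V\}$ and $\tau\ne N$, each $\alpha^\pm_{S,\tau}$ is within $C\varepsilon$ of its mean, and within a factor $1\pm\zeta$ of it, where $\zeta=\eta-\frac12$.*
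2. *$\max_j|Z_j|\le C\rho$.*
3. *There is a nonempty $J\subseteq\{4,\dots,k\}$ such that $f=\frac B{2|J|}\sum_{j\in J}\xi_j$ satisfies*
$$\frac1m\sum_{V_N}yf\ge c\gamma,\qquad\frac1{|S|}\sum_{S_N}f^2\le C\varepsilon\quad\text{for }S\in\{T,V\}.$$

*Proof.* Each fraction has standard deviation at most $m^{-1/2}\le\varepsilon$. If its mean is nonzero, its relative standard deviation is at most $C/\sqrt{\varepsilon m}\le C\sqrt\varepsilon$. By Chebyshev's inequality, item 1 and the bound $l:=|V_N|\ge m/5$ hold with probability $0.99$. Item 2 holds with probability $0.99$ by Hoeffding's inequality and a union bound.

For item 3, condition on the types and labels in $V$, with $l\ge m/5$. The variables $mZ_j$ are then independent sums of $l$ uniform signs. Let $d=\lceil B^2/\varepsilon\rceil\le2a^2k^{9/10}$. Form $d$ disjoint buckets of indices, each of size $q=\lfloor(k-3)/d\rfloor\ge k^{1/20}$. Let $J$ contain the index maximizing $Z_j$ in each bucket, with ties broken by index.

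Put $r=\lfloor\frac15\log q\rfloor$, so that $c\log k\le r\le l$. Split the $l$ summands into $r$ blocks, each of length at least $l/(2r)$. Applying (3) to each block gives
$$\Pr\left(mZ_j\ge\sqrt{lr/8}\right)\ge11^{-r}\ge q^{-1/2}.$$
So, except with probability $ke^{-\sqrt q}\le0.01$, every $j\in J$ has $Z_j\ge c\rho$. Since $B\rho=\gamma$, this gives the first bound.

The $d$ selected vectors $(y\xi_j)_{(x,y)\in V_N}$, one per bucket, are i.i.d., and each has exchangeable coordinates. The common mean of these coordinates is $1/l$ times the expected maximum of $q$ sums of $l$ signs. It therefore lies in $[0,\sqrt{2\log q/l}]\subseteq[0,C\rho]$. At each point of $V_N$ we get
$$\mathbb Ef^2\le B^2(1/d+C\rho^2)\le\varepsilon+C\gamma^2\le2\varepsilon.$$
Since $T$ is independent of $J$, at each point of $T_N$ we have $\mathbb Ef^2\le B^2/d\le\varepsilon$. Markov's inequality gives each remaining bound with probability $0.99$. $\square$

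This event does not involve $\lambda$, and we assume it from now on. For $\tau\ne N$, item 1 gives
$$\tfrac12\Pr(\tau)\,g\le g_{S,\tau}\le\tfrac32\Pr(\tau)\,g\ \text{ on }\mathbb R,\qquad|g_{S,\tau}-\Pr(\tau)\,g|\le C\varepsilon\ \text{ on }[0,2].\tag{5}$$

The inner problem separates in $u$ and $v$. With $b=1-\theta_1/2$, the trained second coordinate $v(b)$ minimizes
$$\lambda v^2+g_{T,F}(bv)+g_{T,F'}(v/2).\tag{6}$$
Comparing with $v=0$ and using (5) gives $g(v(b)/2)\le6\psi(0)$. Hence $|v(b)|\le C$, and types $F,F'$ contribute between $0$ and $C\varepsilon$ to the validation loss of any trained model.

**Lemma A.3.** *If $\lambda\ge C\varepsilon$, every solution of (1) has $\hat\theta_1=0$.*

*Proof.* For $\tau\in\{F,F'\}$, item 1 gives $g'_{S,\tau}(0)\le-\kappa\zeta\varepsilon$, and $0\le g''_{S,\tau}\le C\varepsilon$ near $0$. So there is a constant $r_0>0$ such that on $[0,r_0]$,
$$-C\varepsilon\le g'_{S,\tau}(z)\le g'_{S,\tau}(z)+zg''_{S,\tau}(z)<0.$$
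The derivative of (6) is
$$\Phi(v,b)=2\lambda v+b\,g'_{T,F}(bv)+\tfrac12g'_{T,F'}(v/2).$$
It is negative at $v=0$, and it is positive at $v=r_0$ when $\lambda\ge C\varepsilon$. For $v\in[0,r_0]$ it is strictly increasing in $v$ and strictly decreasing in $b$. Thus $v(b)$ lies in $(0,r_0)$ and strictly increases with $b$.

It follows that $g_{V,F}(bv(b))+g_{V,F'}(v(b)/2)$ strictly decreases with $b$. Moving mass from $\phi_1$ to $\phi_2$ increases $b$ and changes nothing on types $A,A',N$. It therefore strictly lowers the outer objective. $\square$

For small $\lambda$ we compare with the baseline
$$L_0=g_{V,A}(1)+g_{V,A'}(1)+\psi(0)|V_N|/m.$$

**Lemma A.4.** *If $\lambda B^2\le\frac{c_0}{24}\varepsilon^{1-1/p}$, the optimal value of (1) is at most $L_0-c\gamma$.*

*Proof.* Let $\theta$ put mass $\frac12$ on $\phi_3$ and spread the rest uniformly over $J$. With $u=Bz$, the prediction is $z$ on $A,A'$ and $zf$ on $N$. The trained value $\hat z$ minimizes the convex function
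$$P(z)=g_{T,A}(z)+g_{T,A'}(z)+\lambda B^2z^2+\frac1{|T|}\sum_{T_N}\psi(zyf).$$
By (2), item 3, and Cauchy–Schwarz, the last term is $C\sqrt\varepsilon$-Lipschitz on $[0,2]$. For $z\in[0,2]$ and $\delta=|z-1|$, (5) then gives
$$P(z)-P(1)\ge\tfrac12(g(z)-g(1))-C\varepsilon-\tfrac{c_0}8\varepsilon^{1-1/p}\delta-C\sqrt\varepsilon\,\delta.$$
We have $\varepsilon^{1-1/p}\delta\le\varepsilon+\delta^p$ and $C\sqrt\varepsilon\,\delta\le\frac{c_0}8\delta^2+C'\varepsilon$. Together with (4), this yields
$$P(z)-P(1)\ge\tfrac14(g(z)-g(1))-C\varepsilon.$$
For small $\varepsilon$ the right side is positive at $z=0$ and $z=2$, so $\hat z\in(0,2)$. Since $P(\hat z)\le P(1)$, we get $g(\hat z)-g(1)\le C\varepsilon$, and hence $\hat z\ge\frac12$.

On $V$, types $A,A'$ exceed their share of $L_0$ by at most $C\varepsilon$, by (5). Types $F,F'$ add at most $C\varepsilon$. By (2) and item 3, type $N$ differs from its share of $L_0$ by
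$$\frac1m\sum_{V_N}\big(\psi(\hat zyf)-\psi(0)\big)\le\frac1m\sum_{V_N}\left(-\kappa\hat zyf+C\hat z^2f^2\right)\le-c\gamma+C\varepsilon.$$
Since $\gamma=a\varepsilon$, taking $a$ large absorbs the terms $C\varepsilon$. $\square$

**Lemma A.5.** *Any $(w,\theta)$ whose validation loss meets the bound of Lemma A.4 has $\theta_1\le C\theta_3/B$.*

*Proof.* Let $\sigma=\theta_1+\theta_2$ and $\nu=\sum_{j\ge4}\theta_j$. The predictions on $A$ and $A'$ are
$$z_1=u(\sigma+2\theta_3/B),\qquad z_2=u(\sigma+2\nu/B).$$
Write $\delta_i=|z_i-1|$ and $s=|u|\nu/B$, and note that $2s\le|z_2|\le1+\delta_2$.

For $\tau\in\{A,A'\}$ and every real $z$,
$$g_{V,\tau}(z)-g_{V,\tau}(1)\ge c\min\{|z-1|^2,|z-1|\}-C\varepsilon.$$
This follows from (4) and (5) on $[0,2]$, and from convexity outside that interval. By (2) and item 2, type $N$ falls below its share of $L_0$ by at most $\kappa|u|\nu\max_j|Z_j|\le C\gamma s$. The remaining losses are nonnegative. For large $a$, the hypothesis therefore implies
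$$c\gamma+c\sum_{i=1}^2\min\{\delta_i^2,\delta_i\}\le C\gamma s\le C\gamma(1+\delta_2).$$

First, this gives $s\ge s_0$ for a constant $s_0>0$ independent of $a$. Second, for small $\gamma$ it forces $\delta_2\le1$, and then $\delta_1,\delta_2\le C\sqrt\gamma\le s_0/2$. Since $z_1-z_2=2u(\theta_3-\nu)/B$, we obtain
$$|u|\theta_3/B\ge s-|z_1-z_2|/2\ge s_0/2.$$
Also $|u|\theta_1\le|z_2|\le2$. Dividing gives $\theta_1\le4\theta_3/(s_0B)$. $\square$

Since $B=a\varepsilon/\rho$, the condition of Lemma A.4 reads $\lambda\le\frac{c_0}{24a^2}\rho^2/\varepsilon^{1+1/p}$. For such $\lambda$ and $a\ge40/s_0$, Lemma A.5 gives $\hat\theta_1\le\frac\rho{10\varepsilon}\hat\theta_3$. Together with Lemma A.3, this proves part 2. $\square$

### A.3 PROOF OF THEOREM 3.2

**Setting A.2.** *Type $A$ has probability $\frac34-2\varepsilon$ and label $+1$. Types $N_1,\dots,N_d$ each have probability $\frac1{4d}$ and a uniform label. Types $F,F'$ each have probability $\varepsilon$, and their label is $+1$ with probability $\frac34$. With $e_0,\dots,e_d,e'$ an orthonormal basis of $\mathbb R^{d+2}$, the maps are:*

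| | $A$ | $N_l$ | $F$ | $F'$ |
|---|---|---|---|---|
| $\phi_1$ | $e_0$ | $0$ | $e'/2$ | $e'/2$ |
| $\phi_2$ | $e_0$ | $0$ | $e'$ | $e'/2$ |
| decoy $\phi_{j,s}$, for $j\in[d]$ and $s=\pm1$ | $se_j$ | $e_l$ | $0$ | $0$ |

*If $k>2d+2$, the remaining maps are copies of decoys.*

The map $\phi_1$ is Bayes-optimal with $w^*=e_0+2e'$. Under any weight, every other map predicts outside $(\frac45,\frac65)$ on $F$ or on $F'$, which costs at least $c\varepsilon$. Averaging over $\theta$ proves part 1.

We have $\varepsilon m\ge\sqrt m$, and $m/d$ is at least a large multiple of $\log(2m)$. By Chernoff bounds, with probability $0.95$ the following hold in both samples:

- Type $A$ has frequency at least $\frac23$.
- Every $N_j$ has frequency in $[\frac1{8d},\frac1{3d}]$.
- Each type-label pair in $F,F'$ has frequency within a factor $1\pm\frac14$ of its mean.

In particular, $F$ and $F'$ each have a positive label sum, and their total frequency is at most $3\varepsilon$.

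Let $U_j$ be the sum of the validation labels of type $N_j$. Given the types, these are independent sums of signs. By (3) and Hoeffding's inequality, with probability $0.99$ at least $d/8$ of them satisfy $|U_j|\ge\frac12\sqrt{m/(8d)}$. In that case
$$\frac1m\sum_j|U_j|\ge\frac1{46}\sqrt{\frac dm}>3\varepsilon.\tag{7}$$
We assume these events from now on. The inner problem separates over coordinates.

**Small Coefficients:** Let $\lambda\le\frac1{8d}$. Fix $s\in\{\pm1\}^d$ and let $\theta$ be uniform on the $d$ maps $\phi_{j,s_j}$. Consider the inner objective as a function of $z=s_jw_j$. At $z=1$ its left derivative is at most $2\lambda-\frac2{3d}+\frac1{3d}<0$. Its right derivative is positive, because every hinge term is nondecreasing for $z\ge1$. Hence $w_j=s_j$ for all $j\in[d]$.

Choose $s_j$ so that $s_jU_j=|U_j|$. Let $\beta_N$ and $\beta_F$ be the total validation frequencies of the types $N_j$ and of $F,F'$. The outer objective then equals
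$$L_1=\beta_N+\beta_F-\frac1m\sum_j|U_j|,$$
and $L_1<\beta_N$ by (7).

No decoy has validation loss below $L_1$ under any weight, since $w_j=s_j$ minimizes the validation hinge loss on $N_j$. Under any weight, $\phi_1$ and $\phi_2$ have validation loss at least $\beta_N$. The outer objective is a $\theta$-average of these losses, so every solution has $\hat\theta_1=\hat\theta_2=0$.

**Large Coefficients:** Let $\lambda\ge3\varepsilon$. Put $a_{S,i}=\mathbb E_S\,y\langle e',\phi_i(x)\rangle$, so that $0<a_{S,1}<a_{S,2}\le3\varepsilon$ for $S\in\{T,V\}$. The loss is affine in $v=\langle w,e'\rangle$ on $[-1,1]$, so the trained value is
$$v=\frac{\theta_1a_{T,1}+\theta_2a_{T,2}}{2\lambda}\in[0,\tfrac12].$$
Types $F,F'$ contribute $\beta_F-v(\theta_1a_{V,1}+\theta_2a_{V,2})$ to the outer objective. Moving mass from $\phi_1$ to $\phi_2$ strictly decreases this contribution and leaves all others unchanged. Hence $\hat\theta_1=0$.

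Finally, for $\varepsilon=m^{-1/3}/1000$ we have $d=\lceil m^{1/3}/25\rceil$. For large $m$ this gives $2d+2\le m^{1/3}$ and $3\varepsilon\le\frac1{8d}$. $\square$

## B UPPER BOUNDS

### B.1 PENALIZED UNIFORM CONVERGENCE

For $S\in\{T,V\}$ and $\mu>0$, define
$$W_S(\mu)=\sup_{w,\theta}\ \left(|\ell_S(w,\theta)-\ell_{\mathcal D}(w,\theta)|-\mu\|w\|^2\right).$$

**Lemma B.1.** *For either relaxation and a Lipschitz loss, $\mathbb EW_S(\mu)\le C\rho^2/\mu$.*

*Proof.* In the stochastic relaxation it suffices to take the supremum over vertices, where the two relaxations agree. So we need only treat mixtures. Let $Z(r)$ be the supremum of $|\ell_S-\ell_{\mathcal D}|$ over $\|w\|\le r$ and $\theta\in\Delta_k$. Apply symmetrization and contraction to $\psi-\psi(0)$. With independent uniform signs $\sigma_t$, this gives
$$\mathbb EZ(r)\le Cr\,\mathbb E\max_{i\le k}\Big\|\frac1{|S|}\sum_t\sigma_t\phi_i(x_t)\Big\|\le Cr\rho.$$
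For the last step, each norm has mean at most $|S|^{-1/2}$ and bounded differences $2/|S|$, so the sub-Gaussian maximal inequality applies.

The variable $Z(r)$ has bounded differences $Cr/|S|$, so McDiarmid's inequality gives $\mathbb EZ(r)^4\le C(r\rho)^4$. With $r_j=2^j\rho/\mu$,
$$W_S(\mu)\le Z(r_0)+\sum_{j\ge1}\left(Z(r_j)-\mu r_{j-1}^2\right)_+.$$
Since $(z-t)_+\le z^4/t^3$ for $z\ge0$ and $t>0$, the $j$th summand has expectation at most $C4^{-j}\rho^2/\mu$. Summing proves the claim. $\square$

### B.2 MAIN RESULTS

Let $w^\circ=w_{\theta^*}$. By the definition of $W_T$ and the optimality of $w^\circ$,
$$\ell_{\mathcal D}(w^\circ,\theta^*)+\tfrac\lambda2\|w^\circ\|^2\le\ell_T(w^*,\theta^*)+\lambda R^2+W_T(\lambda/2).$$
Taking expectations gives
$$\mathbb E\left[\ell_{\mathcal D}(w^\circ,\theta^*)-\ell^*\right]+\tfrac\lambda2\mathbb E\|w^\circ\|^2\le\lambda R^2+C\rho^2/\lambda.\tag{8}$$
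Both terms on the left are nonnegative. Since $w^\circ$ is independent of $V$, we also have $\mathbb E\ell_V(w^\circ,\theta^*)=\mathbb E\ell_{\mathcal D}(w^\circ,\theta^*)$.

*Proof of Theorem 4.1.* Write $\hat w=w_{\hat\theta}$ and $E=\ell_{\mathcal D}(\hat w,\hat\theta)-\ell^*$. In either relaxation, $\ell_T(\hat w,\hat\theta)$ is a convex combination of terms $\psi(z_t)$, with each margin $z_t$ linear in $\hat w$. By optimality of $\hat w$, there are subgradients for which the same combination of the terms $z_t\psi'(z_t)$ equals $-2\lambda\|\hat w\|^2$. For $s\in(0,1]$, $p$-smoothness gives
$$\ell_T((1+s)\hat w,\hat\theta)\le\ell_T(\hat w,\hat\theta)-2s\lambda\|\hat w\|^2+Hs^p.$$
Set $\mu=s\lambda/5$. Passing to population risks costs at most $4\mu\|\hat w\|^2+W_T(\mu)$ on the left and $\mu\|\hat w\|^2+W_T(\mu)$ on the right. Since $\ell_{\mathcal D}((1+s)\hat w,\hat\theta)\ge\ell^*$, we obtain
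$$5\mu\|\hat w\|^2\le E+Hs^p+2W_T(\mu).$$
Optimality of $\hat\theta$ gives
$$E\le\ell_V(w^\circ,\theta^*)-\ell^*+\mu\|\hat w\|^2+W_V(\mu).$$
Substitute the first of these bounds into the second, take expectations, and apply (8) and Lemma B.1:
$$\tfrac45\,\mathbb EE\le\lambda R^2+\tfrac15Hs^p+\frac{C\rho^2}{s\lambda}.$$
Choosing $s=(\rho^2/\lambda)^{1/(p+1)}\le1$ completes the proof. $\square$

*Proof of Theorem 4.2.* A single-level minimizer $(w,\theta)$ satisfies
$$\ell_{\mathcal D}(w,\theta)\le\ell_T(w,\theta)+\lambda\|w\|^2+W_T(\lambda)\le\ell_T(w^*,\theta^*)+\lambda R^2+W_T(\lambda).$$
Likewise, a penalized bilevel solution satisfies
$$\ell_{\mathcal D}(w_\theta,\theta)\le\ell_V(w^\circ,\theta^*)+\lambda\|w^\circ\|^2+W_V(\lambda).$$
Take expectations and apply Lemma B.1 and (8). $\square$

### B.3 DISCRETE SELECTION ON THE HARD INSTANCES

**Proposition B.1.** *Let the loss be Lipschitz and $\lambda=\rho$. In Settings A.1 and A.2, problem (1) restricted to vertices has excess risk at most $C\rho$ with probability at least $0.9$.*

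*Proof.* We first show that, with probability $0.98$ over $T$, all $k$ trained models have predictions bounded by $C$.

In Setting A.2, truncating the coordinates of $w$ to $[-2,2]$ increases no hinge term and can only decrease the norm. So the claim always holds there.

In Setting A.1, assume item 1 of Lemma A.2 for $T$. We showed after (6) that $|v|\le C$. Every trained model has training loss at most $\psi(0)$, so (5) and the coercivity of $g$ bound its predictions on $A$ and $A'$. By Hoeffding's inequality and a union bound, with probability $0.99$, for every $j\ge4$ each value of $y\xi_j$ occurs on at least $|T|/10$ points of $T_N$. Then (2) gives $\kappa|u|/10\le\psi(0)$ for the model trained on $\phi_j$, which bounds its predictions on $N$.

Given such a $T$, Hoeffding's inequality shows that all $k$ validation losses are within $C\rho$ of their means with probability $0.99$. By (8) and Markov's inequality, the model trained on $\phi_1$ has excess risk at most $C\rho$ with probability $0.99$. Combining these events proves the claim. $\square$
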